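# How Strong Is the Moat Lower Bound for Single-Sink Link Installation?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Salman, Cheriyan, Ravi and Subramanian introduced a moat lower bound for the single-sink link-installation problem and used it to obtain a logarithmic performance guarantee in the plane. We ask how far the bound itself can be from the optimal cost. We consider

(1) points in $\mathbb R^d$, for fixed $d$, with integer demands of total at most $D$, and

(2) cable catalogues in which carrying $f$ units costs $\Theta(f^\alpha)$ per unit length, for fixed $0<\alpha<1$.

Let $p=1/(1-\alpha)$. The worst-case ratio between the optimal cost and the best fractional packing of moats is bounded if $p>d$. If $p\le d$, we show that it is
$$(\log D)^{(1+\lfloor p\rfloor/p)/2},$$
up to a constant factor when $p$ is an integer and up to a factor $O((\log\log D)^{3/2})$ otherwise. In the plane, the exponent of $\log D$ is therefore $1-\alpha/2$ for $\alpha<1/2$, jumps to $1$ at $\alpha=1/2$, and is $0$ beyond. The lower bounds on the ratio also hold for disjoint moats.

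**Keywords:** Buy-at-Bulk Network Design, Moat Packing, Cut Relaxation

## 1 Introduction

### 1.1 The problem

A water authority has a plan for the mains that will join its wells to a treatment plant, and it wants evidence that no much cheaper plan exists. It can draw a ring around a group of wells, leaving the plant outside. All the water from these wells must cross the ring. Every plan therefore pays at least the width of the ring times the price of the cheapest pipes that can carry this water. Charges from disjoint rings can be added. How much of the true cost can such an argument account for?

These rings are the *moats* of Salman, Cheriyan, Ravi and Subramanian [SCRS 00]. Their algorithm for the plane builds a network in $O(\log D)$ layers, where $D$ is the total demand, and pays for each layer with a separate collection of square moats. One may hope that better moats would pay for all layers at once. This is what happens for Steiner trees, where moats account for at least half of the optimal cost [AKR 95, GW 95].

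We answer the question for the standard model of economies of scale, in which the price of capacity $f$ grows like $f^\alpha$.

### 1.2 Our results

We allow moats of any shape and let them be packed fractionally (Subsection 2.1). The *moat gap* is the worst-case ratio of the optimal cost to the value of the best packing, over instances in $\mathbb R^d$ with integer demands of total at most $D$. Fix $d$ and $0<\alpha<1$, and put
$$p=\frac1{1-\alpha},\qquad j=\lfloor p\rfloor,\qquad a=1-\frac jp .$$
Theorems 3.1 and 4.1 give the following bounds.

| Case | Moat gap |
|---|---|
| $p>d$ | $\Theta(1)$ |
| $p\le d$, $p$ an integer | $\Theta(\log D)$ |
| $p<d$, $p$ not an integer | $\Omega((\log D)^{1-a/2})$ and $O((\log D)^{1-a/2}(\log\log D)^{3/2})$ |

For square-root prices in the plane, no comparison with moats can give any algorithm a better guarantee than the logarithmic one of [SCRS 00]. For every other power, fractional moats in the plane beat the logarithm by a power of $\log D$. In three dimensions the full logarithm occurs at exactly two powers, $\alpha=1/2$ and $\alpha=2/3$.

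Our main contribution is the third row. The reason for it is geometric. To defeat the moats in every layer, an instance must resemble a well-connected set of dimension $p$. For integer $p$, a grid will do. For other $p$, the connections must bend at every scale, and in Euclidean space bending costs length. In arbitrary metrics this obstacle disappears, and the gap is $\Omega(\log D)$ for every $\alpha$ (Proposition 3.4).

The same table gives the gap between dynamic and single-path routing for the corresponding single-sink robust network design problems (Proposition 2.1).

### 1.3 Previous work

Constant-factor algorithms for single-sink link installation are known in every metric [GMM 09]. Talwar [Tal 02] proved a constant integrality gap for a linear program with a separate flow for each source. These results use stronger lower bounds than moats.

The closest work is that of Goyal, Olver and Shepherd [GOS 11] on robust network design. In our language, they prove an $\Omega(\log n)$ moat gap for rent-or-buy prices on $n$-node expanders, and they remark that earlier constructions on grids do not seem to extend to their cost model. They also prove an $O(\log n)$ upper bound for all metrics, which they credit to Gupta. The link between buy-at-bulk and robust design is due to Olver and Shepherd [OS 10]. For $p<d$ we know of no earlier sublogarithmic upper bound.

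Networks with concave prices go back to Gilbert [Gil 67], and power prices are studied under the name of branched transport. The threshold $\alpha=1-1/d$ and the role of $p$ as a dimension are well known there [Xia 03, DS 07]. The first row of our table follows readily from Xia's dyadic estimate. The upper bound in the second row is the argument of [SCRS 00].

Our examples adapt Laakso's spaces [Laa 00] and diamond graphs. The trade-off between depth and angle in them is the one behind the Euclidean distortion of diamonds [NR 03]. Our upper bound is guided by Cheeger's non-embedding theorem [Che 99], and by the principle that a nearly divergence-free, nearly scalar matrix measure has nearly constant density. That principle is due to Allard [All 86] and De Philippis and Rindler [DR 16]; Bate and Weigt [BW 25] give a quantitative version. We need a version with quadratic error and sharp dependence on the eigenvalues, and we prove it directly.

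## 2 Preliminaries

### 2.1 Formalizing the problem

An instance is a finite set $V\subset\mathbb R^d$ containing a sink $t$ and sources $s\ne t$ with positive integer demands $dem_s$. We write $dem(X)$ for the demand in a node set or region $X$. A solution chooses one path to $t$ for each source, and installs enough cable on each edge to carry its flow.

Cable type $i$ has capacity $u_i$ and costs $c_i$ per unit length, with $c_i/u_i$ nonincreasing in the capacity. A moat enclosing demand $f$ is charged $\min_i c_i\max\{1,f/u_i\}$ per unit width. The cheapest cables that carry $f$ cost between one and two times this amount. We assume that it is $\Theta(f^\alpha)$ for $1\le f\le D$, as it is for $u_i=2^i$, $c_i=2^{\alpha i}$, $0\le i\le\log_2D$. At the loss of a constant factor, we take both prices to be exactly $f^\alpha$.

Let $C^*$ be the optimal cost. A *moat packing* assigns widths $y_X\ge0$ to the sets $X\subseteq V\setminus\{t\}$ so that, for any two nodes, the sets separating them have total width at most their distance. Let $M^*$ be the maximum of $\sum_Xy_X\,dem(X)^\alpha$ over all packings.

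Disjoint moats are a special case. Given a moat of width $w$ around a region, give width $dr$ to the set of nodes within distance $r$ of the region, for $0\le r<w$. The width separating two nodes is then at most the length of the part of their segment that lies in the moat.

By linear programming duality,
$$M^*=\min\Big\{\sum_e x_e|e| \;:\; x\ge0,\ \sum_{e\text{ leaving }X}x_e\ge dem(X)^\alpha\ \text{ for all }X\subseteq V\setminus\{t\}\Big\}.\tag{1}$$
If a solution has flows $f_e$, then $x_e=f_e^\alpha$ is feasible for (1) by subadditivity. Hence $M^*\le C^*$.

**Proposition 2.1** *Let $\mathcal P$ consist of the supply vectors $b\ge0$ with $b(X)\le dem(X)^\alpha$ for all $X$, and let capacity be priced linearly. The cheapest network that can route each $b\in\mathcal P$ to $t$ costs $M^*$ if the flow may depend on $b$, and $C^*$ if each source must fix one path in advance.*

**Proof:** The maximum of $b(X)$ over $\mathcal P$ is $dem(X)^\alpha$, attained by $b_s=dem_s\,dem(X)^{\alpha-1}$ on $X$ and zero elsewhere. The first claim follows from the max-flow min-cut theorem. For the second, take $X$ to be the set of sources whose paths use a given edge. □

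We write $A\lesssim A'$ for $A=O(A')$. All hidden constants depend only on $d$ and $\alpha$.

### 2.2 Two estimates for the optimal cost

For a half-open dyadic cube $Q$, let $\ell(Q)$ be its side, and let $\lambda Q$ be the closed concentric cube of side $\lambda\ell(Q)$. Call $Q$ *remote* if $t\notin5Q$. Subcubes of remote cubes are remote. If $W$ is a maximal remote cube, then all points of $3W$ are at distance $\Theta(\ell(W))$ from $t$. Consequently each point lies in $O(1)$ of these cubes $3W$.

The first estimate is the gridding construction of [SCRS 00].

**Lemma 2.2** $\;C^*\lesssim\sum_{Q\text{ remote}}\ell(Q)\,dem(Q)^\alpha$.

**Proof:** Choose a representative source in each remote cube that has one. Send the demand of $Q$ from its representative to that of its parent, or to $t$ if $Q$ is maximal. This link has length $O(\ell(Q))$. □

The second is in the spirit of the dimension bounds of [DS 07].

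**Lemma 2.3** *In any normed space,*
$$C^*\ge\alpha\sum_s dem_s\int_0^{|s-t|}dem(\mathrm{Ball}(s,2r))^{\alpha-1}\,dr .$$

**Proof:** Consider a point $z$ on an edge with flow $f$. Order the sources using this edge by distance from $z$, and let $F_s$ be their total demand up to and including $s$. The sources counted in $F_s$ lie in $\mathrm{Ball}(s,2|z-s|)$. Therefore
$$f^\alpha\ge\alpha\sum_s dem_s\,F_s^{\alpha-1}\ge\alpha\sum_s dem_s\,dem(\mathrm{Ball}(s,2|z-s|))^{\alpha-1}.$$
Integrate over the network. Along the path of $s$, the distance $|z-s|$ goes from $0$ to $|s-t|$ and changes at rate at most one. □

Lemma 2.2 uses no junctions outside $V$, while the proof of Lemma 2.3 permits them. Our theorems therefore hold whether or not such junctions are allowed.

## 3 Instances where moats give poor bounds

**Theorem 3.1** *If $p\le d$, the moat gap in $\mathbb R^d$ is $\Omega((\log D)^{1-a/2})$.*

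The idea is to take many copies of a $j$-dimensional grid and let them separate and rejoin at up to $n$ scales. If each bend has slope about $n^{-1/2}$, all the bends together increase the average length by only a constant factor.

### 3.1 The construction

Let $\gamma=p-j$ and $\eta=n^{-1/2}$. Let $I$ be the set of $i\in\{1,\dots,n\}$ with $\lfloor\gamma i\rfloor>\lfloor\gamma(i-1)\rfloor$, so that $|I\cap[1,m]|=\lfloor\gamma m\rfloor$. Put $\psi_i(\tau)=\mathrm{dist}(\tau,2^i\mathbb Z)$, and choose independent uniform amplitudes $\lambda_i\in[1,2]$.

A *site* is a pair $(\xi,\omega)$ with $\xi\in\{0,\dots,2^n-1\}^j$ and $\omega\in\{-1,1\}^I$. It contributes one unit of demand at the point
$$(\xi,H_\omega(\xi_1)),\qquad\text{where}\quad H_\omega=\eta\sum_{i\in I}\omega_i\lambda_i\psi_i .$$
Sites at the same point form one source. If $p$ is an integer, then $I$ is empty and we drop the last coordinate. Otherwise $j+1\le d$. In both cases the instance fits in $\mathbb R^d$.

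The sink is at $(-2^n,0,\dots,0)$. The total demand is $D_n=2^{jn+\lfloor\gamma n\rfloor}=\Theta(2^{pn})$, and we take the largest $n$ with $D_n\le D$.

### 3.2 The moat bound is small

**Lemma 3.2** *For every choice of amplitudes, $M^*\lesssim D_n$.*

**Proof:** Join $(\xi,\omega)$ to $(\xi',\omega)$ by a *grid edge* of capacity $1$ whenever $|\xi-\xi'|=1$. Also join each site to $t$ with capacity $2^{-n}$. The edges to $t$ cost $O(D_n)$. A grid edge has length at most $1+\eta|\sum_i\pm\omega_i\lambda_i|$, where the signs depend only on $\xi$ and $\xi'$. The average of this over $\omega$ is at most $1+2\eta\sqrt n=3$. So the total cost is $O(D_n)$.

By (1), it remains to show that every nonempty set $X$ of sites that is a union of sources has cut capacity $\Omega(|X|^\alpha)$. If $|X|>D_n/2$, the edges to $t$ suffice.

Otherwise, define an *$m$-block* by restricting $\xi$ to a dyadic cube of side $2^m$ and fixing $\omega_i$ for all $i>m$. It has $D_m$ sites. Take the least $m$ with $D_m\ge2|X|$, so that $2^m\lesssim|X|^{1/p}$.

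Within a block, route from $(\xi,\omega)$ to $(\xi',\omega')$ as follows. First decrease $\xi_1$ to its least value in the block. There all $\psi_i$ with $i\le m$ vanish, so we can replace $\omega$ by $\omega'$ without moving. Then change coordinates $1,\dots,j$, in order, to those of $\xi'$.

A given grid edge is used by at most $2^mD_m$ ordered pairs in each of the two phases. If the block contains $b$ sites of $X$, then at least $bD_m/2$ routes leave $X$. So at least $b/2^{m+2}$ edges of the block are cut. Summing over the blocks gives capacity at least $|X|/2^{m+2}=\Omega(|X|^\alpha)$. □

### 3.3 The optimal cost is large

**Lemma 3.3** *For a uniformly random site $s$, random amplitudes, and $r\ge1$,*
$$\mathbb E\,dem(\mathrm{Ball}(s,r))\lesssim r^p\eta^{-\gamma}.$$

**Proof:** Let $s=(\xi,\omega)$. For a site $(\xi',\omega')$ in the ball there are $O(r^j)$ choices of $\xi'$. This settles the case $\gamma=0$, so let $\gamma>0$ and put $\rho=2r/\eta$.

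At most $2^{\gamma i}$ vectors $\omega'$ have $i$ as the largest index at which they differ from $\omega$. For each of them, $H_\omega(\xi_1)-H_{\omega'}(\xi_1')$ is an affine function of $\lambda_i$ with slope $\pm\eta(\psi_i(\xi_1)+\psi_i(\xi'_1))$. It therefore lies in $[-r,r]$ with probability at most $\min\{1,\rho/\psi_i(\xi_1)\}$.

The variable $\psi_i(\xi_1)$ takes each value in $\{0,\dots,2^{i-1}\}$ with probability at most $2^{1-i}$. Since $0<\gamma<1$, the expected demand is at most a constant times
$$r^j\Big(1+\sum_{2^i\le\rho}2^{\gamma i}+\sum_{2^i>\rho}2^{\gamma i}\,\frac{\rho}{2^i}\Big(1+\log\frac{2^i}\rho\Big)\Big)\lesssim r^j\rho^\gamma .\qquad\square$$

**Proof of Theorem 3.1:** The function $f\mapsto f^{\alpha-1}=f^{-1/p}$ is convex and decreasing, and $\gamma/p=a$. Lemmas 2.3 and 3.3 and Jensen's inequality give
$$\mathbb E\,C^*\gtrsim D_n\int_1^{2^n}\frac{\eta^{a}}{r}\,dr\gtrsim D_n\,n^{1-a/2}.$$
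Fix amplitudes for which $C^*$ is at least its mean, and apply Lemma 3.2. □

### 3.4 Arbitrary metrics

**Proposition 3.4** *For every $0<\alpha<1$, the moat gap over all finite metrics is $\Omega(\log D)$.*

**Proof:** Place the site $(\xi,\omega)$ at $(\xi,(\omega_i\psi_i(\xi_1))_{i\in I})$ and use the maximum norm. Grid edges now have length $1$, so the proof of Lemma 3.2 applies. A site that differs from $s$ in $\omega_i$ can be within distance $r$ of $s$ only if $\psi_i(\xi_1)\le r$, which has probability $O(r/2^i)$. The count in Lemma 3.3 thus gives $O(r^p)$, and Lemma 2.3 gives $C^*\gtrsim nD_n$. □

## 4 Euclidean case – a nearly matching upper bound

**Theorem 4.1** *The moat gap in $\mathbb R^d$ is $O(\log D)$. It is $O(1)$ if $p>d$, and it is $O((\log D)^{1-a/2}(\log\log D)^{3/2})$ if $p<d$ is not an integer.*

We take an optimal solution of (1) and straighten it inside the cells of finer and finer grids. A potential function shows that, at most scales, the straightened edges have nearly the same spread of directions throughout a cell. If they spread in at most $j$ directions, then long flat cuts have little capacity. If they spread in $j+1$ directions, then the capacity is nearly uniform along those directions, and small cuts have little capacity. In either case the cell cannot hold much demand.

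### 4.1 Reduction to one cube

Let $x$ be optimal for (1). Regard the edges with $x_e>0$ as separate oriented segments, glued only at the nodes. Call this space $N$, and let $z:N\to\mathbb R^d$ give the position of each point. Let $\nu$ be the measure that equals $x_e$ times arc length on edge $e$, so $\nu(N)=M^*$. We identify a region of $\mathbb R^d$ with its preimage under $z$.

Functions on $N$ will be continuous and piecewise smooth, and $f'$ denotes the derivative along the edges. If $f(t)=0$ and $f\ge1$ on a set $X$ of sources, then
$$dem(X)^\alpha\le\int|f'|\,d\nu .\tag{2}$$
To see this, apply the constraint of (1) to the nodes with $f\ge\tau$ and integrate over $0<\tau\le1$.

Fix a maximal remote cube $W$ and scale it to have side $1$. Put $L=\nu(3W)$ and
$$G_i=2^{-i}\sum_{Q\subseteq W,\ \ell(Q)=2^{-i}}dem(Q)^\alpha .$$
By Lemma 2.2 and the bounded overlap of the cubes $3W$, it suffices to bound $\sum_iG_i$ by $L$ times the claimed gap.

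Applying (2) to a cutoff function of $Q$ gives
$$\ell(Q)\,dem(Q)^\alpha\lesssim\nu(3Q),\qquad\text{and hence}\qquad G_i\lesssim L.\tag{3}$$
At most $\min\{2^{id},D\}$ cubes contribute to $G_i$, so concavity gives
$$G_i\le2^{-i}\min\{2^{id},D\}^{1-\alpha}G_0 .$$
If $p>d$, these bounds sum to $O(L)$. For any $p$, the terms with $i>n:=\lceil\log_2D\rceil$ sum to $O(L)$. This proves the first two claims of the theorem.

From now on, $p<d$ is not an integer and $n$ is large. Put $k=j+1$ and $\kappa=j/\alpha-k$. Since $1\le j<p<k$, we have
$$k\le d,\qquad\kappa>0,\qquad0<a\le\alpha,\qquad a<1/2 .$$
Set $\eta=n^{-1/2}$, and let $\delta$ be the largest power of two with $\delta^\kappa\le n^{-2}$. Let $B$ be the least integer with $2^B\ge n^2/\delta$, so $B=\Theta(\log n)$.

### 4.2 Straightening the network

Translate the dyadic grid by a uniformly random vector in $[0,1)^d$. The *cells of level $0$* are the translated unit cubes that meet $W$. They lie in $3W$. The *cells of level $i$* are their subcubes of side $2^{-i}$. Almost surely no node lies on a grid hyperplane. Fix such a translation, and ignore cells of measure zero.

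In each cell of level $i$, let $z_i$ minimize $\int|z_i'|^2d\nu$ among the maps to $\mathbb R^d$ that agree with $z$ on the boundary of the cell. This is Tutte's spring embedding [Tut 63]. A minimizer exists because it can be taken affine on each piece of an edge. We choose one with values in the closed cell, which is possible because projecting onto the cell does not increase the integral.

Write $v_i=z_i'$. By minimality,
$$\int_Z v_i\cdot f'\,d\nu=0\tag{4}$$
for every cell $Z$ of level $i$ and every $\mathbb R^d$-valued $f$ that vanishes on its boundary.

Let $\|\cdot\|$ be the $L^2(\nu)$ norm on the union of the cells. Then $\|v_i\|^2\le L$. For $m>i$, taking $f=z_m-z_i$ in (4) gives
$$\|v_m-v_i\|^2=\|v_m\|^2-\|v_i\|^2.\tag{5}$$

For a cell $Z$ and a vector field $v$, define
$$S(Z,v)=\Big(\eta^2\,\mathrm{Id}+\frac1{\nu(Z)}\int_Zvv^{\mathsf T}d\nu\Big)^{1/2},\qquad\Phi_i(v)=\sum_{Z\text{ of level }i}\nu(Z)\,\mathrm{tr}\,S(Z,v).$$
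The trace of $S(Z,v)$ is the nuclear norm of the map $\xi\mapsto(\eta\xi,\,v\cdot\xi)$ from $\mathbb R^d$ to $\mathbb R^d\oplus L^2(Z,\nu/\nu(Z))$. For maps on $\mathbb R^d$, this norm is at most $\sqrt d$ times the Frobenius norm. The triangle and Cauchy–Schwarz inequalities therefore give
$$\Phi_i(v_m)\lesssim L,\qquad|\Phi_i(v)-\Phi_i(w)|\le\sqrt{dL}\,\|v-w\|.\tag{6}$$

When considering layer $i$, where $B\le i\le n$, we write $\ell=2^{-i}$, $v=v_{i+B}$ and $w=v_{i-B}$. Cells of level $i-B$ are called *big*, and cells of level $i+B$ are called *small*. The *defect* of a big cell $Z$ is
$$\Delta(Z)=\Big[\nu(Z)\,\mathrm{tr}\,S(Z,v)-\sum_{c}\nu(c)\,\mathrm{tr}\,S(c,v)\Big]+\frac1\eta\int_Z|v-w|^2d\nu+\eta\,\nu(Z),$$
where $c$ ranges over the small cells in $Z$.

Abbreviate $S=S(Z,v)$ and $S_c=S(c,v)$. Since $\sum_c\nu(c)S_c^2=\nu(Z)S^2$, expanding the square shows that
$$\sum_c\nu(c)\,\|S^{-1/2}(S_c-S)\|_F^2=2\Big[\nu(Z)\,\mathrm{tr}\,S-\sum_c\nu(c)\,\mathrm{tr}\,S_c\Big].\tag{7}$$
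In particular, the bracket is nonnegative.

**Lemma 4.2** *The defects of all big cells in all layers $B\le i\le n$ sum to $O(B\sqrt n\,L)$.*

**Proof:** In layer $i$, the brackets sum to $\Phi_{i-B}(v)-\Phi_{i+B}(v)$. By (6), this is at most
$$\Phi_{i-B}(v_{i-B})-\Phi_{i+B}(v_{i+B})+O\big(\eta L+\|v-w\|^2/\eta\big).$$
Over all layers, the differences telescope to $O(BL)$. By (5), the terms $\|v-w\|^2$ sum to at most $2BL$. The total is $O(BL+n\eta L+BL/\eta)$. □

### 4.3 The demand in one cell

Call a cube $Q\subseteq W$ of side $\ell$, from the original dyadic grid, *central* in the big cell $Z$ if it lies in the concentric cube of half the side of $Z$.

**Lemma 4.3** *For every big cell $Z$,*
$$\ell\sum_{Q\text{ central in }Z}dem(Q)^\alpha\lesssim\big(\nu(Z)\,\mathrm{tr}\,S\big)^{1-a}\big(B^2\Delta(Z)\big)^a .$$

**Proof:** Let $\theta_1\ge\dots\ge\theta_d\ge\eta$ be the eigenvalues of $S$. Suppose first that $\theta_1>n$. Then the right side is at least $n^{1-a}\eta^a\nu(Z)\ge\nu(Z)$, and (3) proves the lemma. So assume $\theta_1\le n$.

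*Step 1: Changing coordinates.* Use orthonormal coordinates in which $S$ is diagonal. Put
$$\theta=\theta_k,\qquad P=\mathrm{diag}\big(1/\max\{\theta_h,\theta\}\big)_{h=1}^d,\qquad\hat v=Pv,\qquad\hat w=Pw .$$
The diagonal matrix $J=PS^2P$ has entries at most $1$, and its first $k$ entries equal $1$. Also $P^2\preceq S^{-1}/\theta$.

On $Z$, define $Y=(\theta/\ell)Pz_{i+B}$, so that $Y'=(\theta/\ell)\hat v$. The image of a small cell under $Y$ has diameter at most $\sqrt d\,2^{-B}\le\delta/B$.

Tile the target space of $Y$ by unit cubes $R$, and let $R^+=18R$. Subsets of this space will stand for their preimages under $Y$. Keep only those $R$ that contain a source from a central cube.

Before rescaling, $R^+$ is a box of diameter $O(\ell\theta_1/\theta)=O(n^{3/2}\ell)$, and it lies within distance $\ell$ of such a source. That source is at distance at least $n^2\ell/4$ from the boundary of $Z$, where $z_{i+B}=z$. Hence, if $\zeta$ is supported in $R^+$, then $\zeta(Y)$ vanishes on the boundary of $Z$. Extended by zero, it can be used in both (2) and (4).

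In particular, we may apply (2) to a cutoff function of each $R$. The mean of $|\hat v|^2$ on $Z$ is at most $\mathrm{tr}\,J\le d$, so
$$\sum_Rdem(R)^\alpha\lesssim\frac\theta\ell\int_Z|\hat v|\,d\nu\lesssim\frac\theta\ell\,\nu(Z).\tag{8}$$
Steps 2 to 5 improve this bound when the defect is small.

*Step 2: An error measure.* For a small cell $c$, put $\tau_c=\|P(S_c-S)\|_F$. Let $\sigma$ be the measure that is proportional to $\nu$ on each $c$, with
$$\sigma(c)=B\Big(\nu(c)\big(\tau_c^2+\eta/\theta\big)+\int_c|\hat v-\hat w|^2d\nu\Big).$$
By (7) and $\eta\le\theta\le n$,
$$\sigma(Z)\lesssim B\Delta(Z)/\theta,\qquad\sigma\ge n^{-3/2}\nu .\tag{9}$$

The mean of $\hat v\hat v^{\mathsf T}$ on $c$ is $(PS_c)(PS_c)^{\mathsf T}-\eta^2P^2$. In operator norm, it differs from $J$ by at most $2\tau_c+\tau_c^2+\eta/\theta$. Since $2\tau_c\le1/B+B\tau_c^2$, we obtain
$$\Big\|\int_c(\hat v\hat v^{\mathsf T}-J)\,d\nu\Big\|_{\rm op}\lesssim\frac{\nu(c)}B+\sigma(c),\qquad\int_c|\hat v|^2d\nu\lesssim\nu(c)+\sigma(c).\tag{10}$$

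*Step 3: Approximate invariance in $k$ directions.* Fix $R$ and move its center to the origin. For $u\in U=[-\frac12,\frac12)^k$, define the box
$$T(u,r)=\{(\xi,\xi')\in\mathbb R^k\times\mathbb R^{d-k}:\ |\xi-u|_\infty\le r,\ |\xi'|_\infty\le1+r\}.$$
It lies in $R^+$ for $r\le8$. When $k=d$, as in the plane, the coordinate $\xi'$ is absent.

Let $\delta\le r\le1$, and let $\zeta$ be smooth and supported in $T(u,2r)$, with $|\nabla\zeta|\lesssim1$ and $|\nabla^2\zeta|\lesssim1/r$. We claim that, for $h\le k$,
$$\Big|\int\partial_h\zeta(Y)\,d\nu\Big|\lesssim\Big(\frac\nu B+\sigma\Big)(T(u,4r)).\tag{11}$$

Equation (4) at level $i-B$, with $f=\zeta(Y)Pe_h$, says that
$$\int\hat w_h\,\big(\hat v\cdot\nabla\zeta(Y)\big)\,d\nu=0 .$$
We compare this integral with the one in (11), one small cell at a time. Only cells that meet $T(u,2r)$ matter, and these lie in $T(u,4r)$. On such a cell $c$, we make three replacements.

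- Replacing $\hat w$ by $\hat v$ causes an error $O(\int_c|\hat v|\,|\hat v-\hat w|\,d\nu)$, and $|\hat v|\,|\hat v-\hat w|\le|\hat v|^2/B+B|\hat v-\hat w|^2$.
- The vector $\nabla\zeta(Y)$ varies by $O(1/B)$ on $c$. Replacing it by a constant in both integrals causes an error $O(\int_c(1+|\hat v|^2)\,d\nu/B)$.
- Replacing $\hat v\hat v^{\mathsf T}$ by $J$ then makes the two integrals equal, because $Je_h=e_h$.

By (10), each error is $O(\nu(c)/B+\sigma(c))$. This proves (11).

*Step 4: Small cuts have little capacity.* Fix a smooth $K:\mathbb R^k\to[0,1]$ that equals $1$ on $[-1,1]^k$ and is supported in $[-2,2]^k$. Let $\chi_r:\mathbb R^{d-k}\to[0,1]$ be smooth, equal to $1$ for $|\xi'|_\infty\le1+r$ and to $0$ for $|\xi'|_\infty\ge1+2r$, with first derivatives $O(1/r)$ and second derivatives $O(1/r^2)$. In what follows, $r$ is a power of two. Put
$$\varphi_{u,r}(\xi,\xi')=K\Big(\frac{\xi-u}r\Big)\chi_r(\xi'),\qquad\rho_r(u)=r^{-k}\int\varphi_{u,r}(Y)\,d\nu,$$
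$$g_r(u)=r^{-k}\sigma(T(u,4r)),\qquad A(u)=\sum_{\delta\le r\le1}g_r(u).$$
The function $\varphi_{u,r}$ equals $1$ on $T(u,r)$ and is supported in $T(u,2r)$.

We have $2^kK(2\xi)-K(\xi)=\mathrm{div}\,F(\xi)$, where
$$F(\xi)=\xi\int_{1/2}^1\lambda^{-k-1}K(\xi/\lambda)\,d\lambda$$
is smooth and supported in $[-2,2]^k$. Apply (11) to $\zeta=rF_h((\xi-u)/r)\chi_r(\xi')$ and sum over $h\le k$. Since $\chi_{r/2}\le\chi_r$, this gives
$$\rho_{r/2}(u)\le\rho_r(u)+O\big(\rho_{4r}(u)/B+g_r(u)\big)\qquad(\delta\le r\le1).$$
The starting values $\rho_1,\rho_2,\rho_4$ are at most $\nu(R^+)$. Each halving of $r$ multiplies the running maximum by at most $1+O(1/B)$ and adds $O(g_r(u))$. There are at most $B$ halvings, so
$$\rho_r(u)\lesssim\nu(R^+)+A(u)\qquad(\delta\le r\le4).$$

Now apply (2) to $\varphi_{u,r}(Y)$, using $|\hat v|\le1+|\hat v|^2$ and (10). For $\delta\le r\le1$, we get
$$dem(T(u,r))^\alpha\lesssim\frac\theta{\ell r}\,(\nu+\sigma)(T(u,4r))\lesssim\frac\theta\ell\,r^{j}\big(\nu(R^+)+A(u)\big).\tag{12}$$

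*Step 5: Adding up the demand.* Put $s_R=8^kB\,\sigma(R^+)$ and $m_R=\nu(R^+)+s_R$. By Fubini's theorem, $\int_UA(u)\,du\le s_R$.

Subdivide $U$ dyadically down to side $\delta$. Call a subcube *crowded* if $A>m_R$ everywhere on it. The cube $U$ is not crowded. By Markov's inequality, the maximal crowded subcubes have total volume at most $s_R/m_R$.

The part of $R$ above a subcube of side $r$ lies in $T(u,r)$ for every $u$ in that subcube. If the subcube is not crowded, (12) bounds the demand of this part by a constant times
$$(\theta m_R/\ell)^{1/\alpha}\,r^{j/\alpha}=(\theta m_R/\ell)^{1/\alpha}\,r^{k+\kappa}.$$
The same bound holds for a maximal crowded subcube, because its parent is not crowded. The rest of $U$ is covered by at most $\delta^{-k}$ subcubes of side $\delta$ that are not crowded. Hence
$$dem(R)\lesssim(\theta m_R/\ell)^{1/\alpha}\big(s_R/m_R+\delta^\kappa\big).$$
By (9), $\delta^\kappa\le n^{-2}\lesssim s_R/m_R$. So
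$$dem(R)^\alpha\lesssim(\theta/\ell)\,m_R^{1-\alpha}s_R^\alpha .\tag{13}$$

Let $\varepsilon=B^2\Delta(Z)/(\theta\,\nu(Z))$. By (9), $\sum_Rs_R\lesssim\varepsilon\,\nu(Z)$. If $\varepsilon\le1$, then $\sum_Rm_R\lesssim\nu(Z)$. In that case (13), Hölder's inequality and $a\le\alpha$ give
$$\sum_Rdem(R)^\alpha\lesssim\frac\theta\ell\,\nu(Z)\,\varepsilon^a .\tag{14}$$
If $\varepsilon>1$, then (14) follows from (8).

*Step 6: Returning to the original cubes.* Before rescaling, $R$ is a box with $j$ sides between $\ell$ and $\ell\theta_1/\theta$, and all other sides equal to $\ell$. The true positions of its sources are within $\ell$ of this box. They therefore lie in $O((\theta_1/\theta)^j)$ cubes of side $\ell$.

By subadditivity, concavity, the identity $j(1-\alpha)=1-a$, and (14),
$$\ell\sum_{Q\text{ central in }Z}dem(Q)^\alpha\lesssim\Big(\frac{\theta_1}\theta\Big)^{1-a}\ell\sum_Rdem(R)^\alpha\lesssim\Big(\frac{\theta_1}\theta\Big)^{1-a}\theta\,\nu(Z)\,\varepsilon^a .$$
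The powers of $\theta$ cancel, leaving $(\theta_1\nu(Z))^{1-a}(B^2\Delta(Z))^a$. Since $\theta_1\le\mathrm{tr}\,S$, the lemma follows. □

### 4.4 The gap

We now finish the proof of Theorem 4.1. By (6), the quantities $\nu(Z)\,\mathrm{tr}\,S$ sum to $O(L)$ in each layer. Sum Lemma 4.3 over all big cells in the layers $B\le i\le n$, and apply Hölder's inequality and Lemma 4.2. The central cubes contribute at most a constant times
$$(nL)^{1-a}\big(B^3\sqrt n\,L\big)^a=n^{1-a/2}B^{3a}L .$$

This holds for almost every translation of the grid, and each cube is central with probability at least $4^{-d}$. Taking expectations gives the same bound for $\sum_{i=B}^nG_i$. The remaining layers contribute $O(BL)$, by Subsection 4.1. Since $n=\Theta(\log D)$, $B=O(\log\log D)$ and $a<1/2$, the theorem follows. □

## 5 Open problems

For non-integer $p<d$, our bounds differ by a factor $O((\log\log D)^{3/2})$. The factor comes from comparing grids that are $2B$ levels apart, and we expect that Theorem 3.1 is tight.

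Theorem 3.1 applies to disjoint moats, but our sublogarithmic upper bound relies on duality and yields a fractional packing. We do not know whether disjoint moats achieve the same exponent.

Finally, we have treated only catalogues that follow one power law. It would be interesting to determine the gap for an arbitrary catalogue, whose economies of scale may vary from one cable type to the next.
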